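# Worst-case overload of power-limiting droop control and a square-root barrier for smooth, exponentially stable local limiters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power-limiting droop control is known to steer grid-forming converters to an operating point within their power limits. In this paper, we bound how far the limits can be exceeded on the way there. We use the dc power flow model with $n$ converters and a load step of at most $\delta$ per node, applied in steady state. For identical gains, the overload on every graph is at most $\delta\sqrt{(1+k_P/m)n}$ if the step is small relative to the power range, and at most $\sqrt2$ times this value otherwise. Here $m$ is the droop gain and $k_P$ is the proportional limiter gain. For any identical gains, stars with weak lines come arbitrarily close to $\delta(n-1)/\sqrt n$, and large trees with degree at most three and a fixed line weight reach the order $\delta\sqrt n/(\ln n)^{5/2}$.

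Next, we consider arbitrary finite-dimensional local controllers at an operating point where one converter provides droop and all others are at their limit. If the controllers are continuously differentiable there, enforce the limits exactly in steady state, and are locally exponentially stable on every graph, then for $n\ge4$ some graph and small step produce an overload above $\delta\sqrt{n-3}$. Finally, for identical droop gains and any $p\ge2$, we construct a globally asymptotically stable local limiter with overload at most $\delta n^{1/p}$. The case $p=2$ nearly attains the lower bound, and larger $p$ show that the bound fails without exponential stability.

**Index Terms.** Grid-forming control, power limiting, transient performance, fundamental limitations.

## I. Introduction

Power converters have little capacity to supply power beyond the rating of their source. Conventional droop control [3] ignores this constraint. Power-limiting droop control [4] adds proportional-integral (PI) limiters that shift the frequency of a converter once its power leaves the admissible range. Because the limiters respond to a violation, the size of that violation matters as much as its eventual removal.

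Iraniparast and Groß [1] showed that, in edge coordinates, power-limiting droop control is the primal-dual flow [5] of a constrained flow problem. They deduced global asymptotic stability on every connected graph and conjectured that a projection-free variant could converge exponentially. They later proved semi-global exponential stability of such a variant [2]. Neither work bounds the peak overload independently of the network, or asks how small a local controller can make it.

Limitations of local feedback are well studied in related settings. Disturbances grow along vehicle strings [6], the variance of consensus dynamics grows on low-dimensional lattices [7], and consensus of order three or more loses stability as the algebraic connectivity decreases [8]. Size-independent peak bounds can be obtained by feeding back information from beyond the nearest neighbors [9]. These works treat linear agents without constraints. To our knowledge, they give neither the peak response of the switching dynamics of [1] nor the best peak response available to a limiter that measures only its own power.

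Our first contribution is a graph-independent overload bound for the nonlinear dynamics of [1]. For identical gains, it grows as $\sqrt n$. We show that this order is exact, in a scenario where disabling the limiter would remove all amplification. The exponent $1/2$ persists on trees of bounded degree with identical lines.

Our main contribution is to show that redesigning the limiter does not help, as long as it remains smooth, exact in steady state, and exponentially stable on every graph. In this class, at an operating point with all but one converter at the limit, the best worst-case ratio of overload to step size lies between $\sqrt{n-3}$ and $\sqrt n$. In contrast, a nonlinear integrator that gives up exponential stability reduces the ratio to $n^{1/p}$ for identical droop gains.

The proofs use several classical ideas. The upper bound uses a first-order multiplier in the spirit of Zames and Falb [10]. The examples exploit the focusing of waves [11] and the transfer of energy between commensurate modes [12]. The nonlinear limiter has the structure of back-calculation anti-windup [13], whose use in capacity-limited networks is studied in [14].

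Sec. II presents the model and the main results, and Sec. III proves them. Sec. IV applies the analysis to limiter design, and Sec. V concludes.

### Notation

We write $[x]_+=\max\{x,0\}$, $\mathbf 1$ for the vector of ones, $\mathbf 1_{\mathcal B}$ for the indicator vector of a set $\mathcal B$, and $\mathrm j$ for the imaginary unit. The Euclidean norm is $\|\cdot\|$. The projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$, and $\mathcal T_x\mathcal C$ is its tangent cone at $x$. Scalar functions act on vectors componentwise. Relations involving time derivatives hold almost everywhere.

## II. Network model and control

### A. Network and objective

Let $L$ be the Laplacian of a connected undirected graph with positive edge weights and nodes $\mathcal N=\{0,\dots,n-1\}$. The phase angles $\theta$, loads $P_L$, and converter injections $P$ are related by

$$P=L\theta+P_L. \tag{1}$$

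Converter $i$ has frequency $\omega_i=\dot\theta_i$, setpoint $P_i^\star$, droop gain $m_i>0$, and admissible range $J_i=[P_{\ell,i},P_{u,i}]$. The constrained flow problem (CFP) of [1] is

$$\min_{\theta,P}\ \tfrac12\sum\nolimits_i m_i(P_i-P_i^\star)^2\quad\text{s.t. (1) and } P_i\in J_i \text{ for all } i. \tag{2}$$

Its optimal injections depend on the load only through $\mathbf 1^{\mathsf T}P_L$. We adopt the feasibility conditions of [1] throughout.

**Assumption 1 (Feasibility).** All setpoints satisfy $P_{\ell,i}<P_i^\star<P_{u,i}$. Before and after a load step, the total load lies strictly between $\mathbf 1^{\mathsf T}P_\ell$ and $\mathbf 1^{\mathsf T}P_u$.

### B. Power-limiting droop control and overload

For gains $k_{P,i}\ge0$ and $k_{I,i}>0$, power-limiting droop control is

$$\begin{aligned}
\dot\theta_i&=-\phi_i(P_i)-\mu_{u,i}+\mu_{\ell,i},\\
\dot\mu_{u,i}&=\Pi_{\mathcal T_{\mu_{u,i}}\mathbb R_{\ge0}}\big(k_{I,i}(P_i-P_{u,i})\big),\\
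\dot\mu_{\ell,i}&=\Pi_{\mathcal T_{\mu_{\ell,i}}\mathbb R_{\ge0}}\big(k_{I,i}(P_{\ell,i}-P_i)\big),
\end{aligned}\tag{3}$$

where

$$\phi_i(P_i)=m_i(P_i-P_i^\star)+k_{P,i}[P_i-P_{u,i}]_+-k_{P,i}[P_{\ell,i}-P_i]_+ .$$

The slopes of $\phi_i$ lie between $m_i$ and $a_i:=m_i+k_{P,i}$. A globally Lipschitz vector field projected onto a polyhedron has unique, locally absolutely continuous solutions for all $t\ge0$ [15]. This applies to (3).

A Karush-Kuhn-Tucker (KKT) point $(\theta^0,\mu_u^0,\mu_\ell^0)$ of (2) has injections $P_i^0\in J_i$ and nonnegative multipliers that satisfy complementary slackness and

$$\phi(P^0)+\mu_u^0-\mu_\ell^0=-\omega^0\mathbf 1 \tag{4}$$

for some synchronous frequency $\omega^0$.

**Definition 1 (Overload ratio).** A *load step* $\Delta\ne0$ replaces $P_L$ by $P_L+\Delta$ at $t=0$, when the system is in a steady state for $P_L$. For (3), this state is a KKT point. The *overload* is $v_i(t)=\operatorname{dist}(P_i(t),J_i)$, and the *overload ratio* is

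$$R=\sup_{t\ge0}\|v(t)\|_\infty\big/\|\Delta\|_\infty .$$

The step is *balanced* if $\mathbf 1^{\mathsf T}\Delta=0$, in which case it leaves the optimal injections unchanged.

### C. General local controllers

To separate the properties of (3) from those of local control in general, we also consider

$$\dot z_i=f_i(z_i,P_i),\qquad \dot\theta_i=h_i(z_i,P_i), \tag{5}$$

with states $z_i$ of any finite dimension. Fix an operating point with $f_i(z_i^0,P_i^0)=0$ and $h_i(z_i^0,P_i^0)=\omega^0$ for all $i$. We take $P_0^0$ in the interior of $J_0$, $P_i^0=P_{u,i}$ for $i\neq0$, $\theta^0=0$, and $P_L=P^0$.

**Assumption 2 (Smooth, exact, and exponentially stable limiting).**

1. The maps $f_i,h_i$ are continuously differentiable near $(z_i^0,P_i^0)$. If $G_i(s)$ denotes the linearized transfer function from $P_i$ to $-\omega_i$, then the droop $G_0(0)$ is finite and nonzero.
2. On every connected graph whose nodes form a subset of $\mathcal N$ containing $0$, the equilibrium $(L\theta,z)=(0,z^0)$ is locally exponentially stable.
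3. On every such graph, $P_i(t)\to P_{u,i}$ for $i\ne0$ after every sufficiently small load step.

Item 3 holds for any controller that converges to the optimizer of (2), provided that $\mu^0_{u,i}>0$ for $i\ne0$. The projection-free controller of [2] is affine near such a KKT point and satisfies Assumption 2 there. The controller (3) is not differentiable at the limits when $k_{P,i}>0$, so we treat it separately.

### D. Main results

**Theorem 1 (Graph-independent overload bound).** Consider (3) on any connected graph and any load step. Let

$$\tau=\min_i\frac{m_i}{k_{I,i}},\qquad E=\frac1\tau\sum_i a_i\Delta_i^2 .$$

(i) For all $t\ge0$, $\sum_i k_{I,i}v_i(t)^2\le2E$.

(ii) If $4E<k_{I,i}(P_{u,i}-P_{\ell,i})^2$ for all $i$, then $\sum_i k_{I,i}v_i(t)^2\le E$ for all $t\ge0$.

For identical gains $m,k_P,k_I$, statement (ii) gives

$$\|v(t)\|\le\sqrt{1+k_P/m}\,\|\Delta\|,\qquad R\le\sqrt{(1+k_P/m)\,n}. \tag{6}$$

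The next result shows that no tuning removes the growth in $n$.

**Theorem 2 (Worst-case overload of power-limiting droop control).** Fix identical gains $m>0$, $k_P\ge0$, and $k_I>0$ in (3).

(i) For every $n\ge2$ and $\varepsilon>0$, there are a star with equal edge weights, problem data, a KKT point with zero multipliers, and a load step such that

$$R>\frac{n-1}{\sqrt n}-\varepsilon .$$

For the same data, conventional droop control ($k_P=k_I=0$) has $R\le1$.

(ii) For every $w>0$ there is $c>0$ with the following property. For every sufficiently large $n$, there are a tree with degree at most three and all edge weights equal to $w$, problem data, and a balanced load step such that $R\ge c\sqrt n/(\ln n)^{5/2}$.

In both cases the step can be chosen small enough for (6) to apply.

**Theorem 3 (Square-root barrier).** Let (5) satisfy Assumption 2.

(i) If $n\ge4$, there are a connected graph on $\mathcal N$ and arbitrarily small balanced load steps with $R>\sqrt{n-3}$. The controllers may differ from node to node.

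(ii) Suppose that node $0$ uses one fixed controller, all other nodes use another, and Assumption 2 holds for every $n$. For every $w>0$ there is $c>0$ such that, for every sufficiently large $n$, some tree with degree at most three and all edge weights equal to $w$ admits arbitrarily small balanced load steps with $R\ge c\sqrt n/(\ln n)^{3/2}$.

Sec. IV gives a controller that satisfies Assumption 2 and has $R\le\sqrt n$.

## III. Overload analysis

### A. Overview and proof strategy

On slow time scales, a converter at its upper limit obeys $P_i-P_{u,i}\approx-\dot\omega_i/k_{I,i}$. It therefore acts as an inertia, and a network of limited converters carries weakly damped waves. A step of size $\delta$ at every node supplies an energy of order $n\delta^2$ to these waves.

Sec. III-B constructs an energy function that decreases across all limiter switchings. Sec. III-C and Sec. III-D show that a network can focus much of this energy on a few converters. Sec. III-E shows that every controller satisfying Assumption 2 acts as an inertia.

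### B. Storage functions for the filtered frequency

Fix $T>0$ and a scalar, locally absolutely continuous injection $P(t)$ with $P(0)=P^0+\Delta$. Given an output $y(t)$ with pre-step value $y^0$, define $\nu$ by

$$T\dot\nu=y-\nu,\qquad \nu(0)=y^0. \tag{7}$$

This filter appears only in the analysis. We call a locally absolutely continuous function $S(t)$ a *storage* for $y$ if $\dot S\le\dot\nu\dot P$. Since (7) is linear, a sum of storages is a storage for the sum of the outputs.

**Lemma 1 (Projected integrator).** Let $J$ be a closed interval or half-line, $\sigma(\mu)=\sup_{p\in J}\mu p$, and $k>0$. Suppose that $\dot\mu=k(P-p)$, where $p(t)\in J$ is measurable and locally bounded, and $\mu p=\sigma(\mu)$. Suppose also that $P^0\in J$ and $\mu(0)P^0=\sigma(\mu(0))$. Let $T\dot q=p-q$ with $q(0)=P^0$. Then $q(t)\in J$, and

$$S=\tfrac k2(P-q)^2+\tfrac1T\big(\sigma(\mu)-\mu q\big)$$

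is a storage for $y=TkP+\mu$ with $y^0=TkP^0+\mu(0)$. It satisfies $S\ge\frac k2(P-q)^2$ and $S(0)=\frac k2\Delta^2$.

*Proof.* Each $q(t)$ is an average of points of $J$. Hence $q\in J$ and $\sigma(\mu)\ge\mu q$. The function $\nu=Tkq+\mu$ has derivative $k(P-q)$ and therefore solves (7).

Moreover, $\frac{d}{dt}\sigma(\mu)=p\dot\mu$. This is clear where $\mu\ne0$, and both sides vanish almost everywhere on $\{\mu=0\}$. Using $p-q=T\dot q$, we obtain

$$\begin{aligned}
\dot S&=k(P-q)(\dot P-\dot q)+k\dot q(P-p)-\mu\dot q/T\\
&=\dot\nu\dot P-kT\dot q^2-\big(\sigma(\mu)-\mu q\big)/T^2\le\dot\nu\dot P. \qquad\square
\end{aligned}$$

Lemma 1 applies to $\mu=\mu_{u,i}$ with $J=(-\infty,P_{u,i}]$, and to $\mu=-\mu_{\ell,i}$ with $J=[P_{\ell,i},\infty)$. As long as $\mu_{u,i}\mu_{\ell,i}=0$, it also applies to $\mu=\mu_{u,i}-\mu_{\ell,i}$ with $J=J_i$. In each case, take $p=P_{u,i}$ where $\mu>0$, $p=P_{\ell,i}$ where $\mu<0$, and $p=\Pi_J(P)$ otherwise. Then $\dot\mu=k_{I,i}(P-p)$, because each integrator has zero derivative almost everywhere on its zero set.

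**Lemma 2 (Static feedback).** Let $\gamma:\mathbb R\to\mathbb R$ have difference quotients in $[c_0,c_1]$ with $c_0>0$. Then $y=\gamma(P)$ with $y^0=\gamma(P^0)$ has a storage $S\ge0$ with $S(0)\le c_1\Delta^2/(2T)$.

*Proof.* Let $r=\gamma^{-1}(\nu)$ and $S=T^{-1}\int_r^P(\gamma(\xi)-\nu)\,d\xi$. The bounds on $S$ follow from those on $\gamma$, and

$$\dot S=\dot\nu\dot P-(P-r)\big(\gamma(P)-\gamma(r)\big)/T^2\le\dot\nu\dot P.\qquad\square$$

*Proof of Theorem 1.* Let $y=-\omega$, so that $\dot P=-Ly$. By (4), its pre-step value is $-\omega^0\mathbf 1$. Define $\nu\in\mathbb R^n$ by (7). Suppose that each $y_i$ has a storage $S_i$ with $S_i(0)\le a_i\Delta_i^2/(2T)$. Then $U=\frac12\nu^{\mathsf T}L\nu+\sum_iS_i$ satisfies

$$\dot U\le\dot\nu^{\mathsf T}L(\nu-y)=-T\dot\nu^{\mathsf T}L\dot\nu\le0 .$$

Because $L\nu(0)=0$, it follows that

$$2\sum\nolimits_iS_i(t)\le E_T:=\tfrac1T\sum\nolimits_i a_i\Delta_i^2. \tag{8}$$

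To show (i), take $T<\tau/2$ and write

$$y_i=(Tk_{I,i}P_i+\mu_{u,i})+(Tk_{I,i}P_i-\mu_{\ell,i})+\big(\phi_i(P_i)-2Tk_{I,i}P_i\big).$$

Apply Lemma 1 to the first two terms and Lemma 2 to the third. The resulting storage satisfies $S_i\ge\frac12k_{I,i}v_i^2$ and $S_i(0)\le a_i\Delta_i^2/(2T)$. Letting $T\uparrow\tau/2$ in (8) gives (i).

To show (ii), take $T<\tau$ so close to $\tau$ that

$$\beta_i:=\sqrt{E_T/k_{I,i}}<\tfrac12(P_{u,i}-P_{\ell,i})\quad\text{for all } i .$$

Let $t_1$ be the infimum of the times at which $\mu_{u,i}\mu_{\ell,i}>0$ for some $i$. All these products vanish up to and including $t_1$. On this interval, apply Lemma 1 with $J=J_i$ to $Tk_{I,i}P_i+\mu_{u,i}-\mu_{\ell,i}$, and apply Lemma 2 to the rest of $y_i$. Then (8) gives

$$\sum\nolimits_ik_{I,i}v_i^2\le\sum\nolimits_ik_{I,i}(P_i-q_i)^2\le E_T, \tag{9}$$

and in particular $|P_i-q_i|\le\beta_i$.

Suppose that $t_1<\infty$, and consider a node with $\mu_{u,i}(t_1)>0$. Let $t_0$ be the last zero of $\mu_{u,i}$ before $t_1$, or $t_0=0$ if there is none. In the first case $P_i(t_0)\ge P_{u,i}$, and in the second $q_i(t_0)=P_{u,i}$. In both cases $q_i(t_0)\ge P_{u,i}-\beta_i$. Since $q_i$ is nondecreasing on $[t_0,t_1]$,

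$$P_i(t_1)\ge P_{u,i}-2\beta_i>P_{\ell,i}.$$

Thus $\mu_{\ell,i}$ stays zero for some time after $t_1$. The case $\mu_{\ell,i}(t_1)>0$ is symmetric. If both integrators vanish at $t_1$, one of them stays zero because $P_i(t_1)>P_{\ell,i}$ or $P_i(t_1)<P_{u,i}$. This contradicts the definition of $t_1$. Hence (9) holds for all $t$, and we let $T\uparrow\tau$. $\square$

### C. Undamped dynamics and the star network

Consider identical gains, and write $k=k_I$ and $a=m+k_P$. The *undamped dynamics* are obtained from (3) by replacing $\phi_i(P_i)$ with the constant $\phi_i(P_i^0)$. A tilde marks their solution for the same initial state and load step.

**Lemma 3 (Comparison with the undamped dynamics).** For all $t\ge0$,

$$\|\mu_u(t)-\tilde\mu_u(t)\|^2\le\frac{ka^2}{2m}\int_0^t\|\tilde P(t')-P^0\|^2\,dt'.$$

*Proof.* We use the squared distance in the edge coordinates of [1],

$$V=\tfrac12(\theta-\tilde\theta)^{\mathsf T}L(\theta-\tilde\theta)+\tfrac1{2k}\|\mu_u-\tilde\mu_u\|^2+\tfrac1{2k}\|\mu_\ell-\tilde\mu_\ell\|^2 .$$

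Each projection adds a nonnegative term to the derivative of an integrator, and does so only when that integrator is zero. These terms cannot increase $V$. The cross terms between angles and integrators cancel, so

$$\begin{aligned}
\dot V&\le-(P-\tilde P)^{\mathsf T}\big(\phi(P)-\phi(P^0)\big)\\
&\le-m\|P-\tilde P\|^2+a\|P-\tilde P\|\,\|\tilde P-P^0\|\le\tfrac{a^2}{4m}\|\tilde P-P^0\|^2 .
\end{aligned}$$

The claim follows from $V(0)=0$. $\square$

Growth of an integrator certifies an overload, because (3) implies

$$\dot\mu_{u,i}\le kv_i\le kR\|\Delta\|_\infty. \tag{10}$$

*Proof of Theorem 2(i).* Take a star with center $0$, $N=n-1$ leaves, and edge weight $w$. Let $J_i=[0,1]$ and $0<\eta<\delta<1/(2n)$. Set $P_i^0=1$ at the leaves and $P_0^0=1-N\delta-\eta$. With $\theta^0=0$, $P_L=P^0$, and $P^\star=P^0-\frac14\mathbf 1$, this is a KKT point with zero multipliers. Let $\Delta_i=\delta$ at the leaves and $\Delta_0=0$. Assumption 1 holds.

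Conventional droop control gives $P(t)-P^0=e^{-mLt}\Delta$. The matrix $e^{-mLt}$ is stochastic, so $R\le1$ in that case.

Next, we solve the undamped dynamics in the time $r=\sqrt{kw}\,t$. For any leaf $i$, let

$$x=\tilde P_i-1,\qquad x_0=\tilde P_0-1,\qquad d=\sqrt{w/k}\,(\tilde\mu_{u,i}-\tilde\mu_{u,0}).$$

Then $x'=-d$, $x_0'=Nd$, and $Nx+x_0=-\eta$.

At first only the leaves integrate, so $x=\delta\cos r$ and $d=\delta\sin r$. The center reaches its limit at the time $r_1\in(\pi/2,\pi)$ with $N\delta\cos r_1=-\eta$. From then on $d'=x-x_0$, and

$$Nx^2+x_0^2+Nd^2=N\delta^2 .$$

While $d>0$, the variable $x_0$ increases and $d'\le-\eta/N$. Hence $d$ first vanishes at a finite time $r_2>r_1$. All upper integrators are positive on $(r_1,r_2]$ and no lower limit is reached, so these equations are valid up to $r_2$. At that time,

$$x_0^2+(x_0+\eta)^2/N=N\delta^2 .$$

Therefore $x_0(r_2)\to\delta(n-1)/\sqrt n$ as $\eta\to0$.

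Fix $\eta$ and $r_3\in(r_1,r_2)$ such that $x_0/\delta>(n-1)/\sqrt n-\varepsilon/2$ on $[r_3,r_2]$. These choices do not depend on $w$. Lemma 3 gives $\|\mu_u-\tilde\mu_u\|=O(w^{-1/4})$ for $r\le r_2$. Integrating (10) at the center from $r_3$ to $r_2$ yields

$$R\delta\ge\frac1{r_2-r_3}\int_{r_3}^{r_2}x_0\,dr-O(w^{1/4}).$$

The claim follows for small $w$. $\square$

### D. Focusing on trees with identical lines

We now replace weak lines by long paths. For positive integers $D$ and $b$, consider a rooted tree with levels $r=0,\dots,Db-1$. A node at level $r<Db-1$ has $c_r=2$ children if $b$ divides $r+1$, and $c_r=1$ child otherwise. This tree has $b(2^D-1)$ nodes.

Take two copies and join node $0$ to the same leaf in each. Attach a path to node $0$ to bring the number of nodes to $n$. The result is a tree with degree at most three. Let $L_1$ be its Laplacian with unit weights.

We call a vector *odd* if it changes sign when the copies are exchanged. An odd vector vanishes outside the copies and is balanced. Let $\mathcal B$ and $\mathcal B'$ be the nodes at levels $r\le b/2$ in the first and second copy. Then $b/2\le|\mathcal B|\le b$.

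We will use $b=D$, or $b=\kappa D^3$ for a fixed positive integer $\kappa$. In either case, we choose the largest $D$ with $2b(2^D-1)<n$. This ensures

$$b2^D\le n\le32\,b2^D,\qquad D\le\log_2n. \tag{11}$$

**Lemma 4 (Approximate eigenvector).** For every $C_0>0$ there are constants $C$ and $D_0$ with the following property. If $b\ge D\ge D_0$ and $\lambda\in\mathbb C$ satisfies $|b^2\lambda-\pi^2/4|\le C_0/D$, then there is an odd vector $Z\in\mathbb C^n$ with

$$\operatorname{Re}Z_i\ge\tfrac12\ \text{ for } i\in\mathcal B,\qquad \|(L_1-\lambda I)Z\|_\infty\le Cb^{-2}2^{-D/2}.$$

*Proof.* Starting from $(\xi_0,u_0)=(1,0)$, define

$$c_ru_{r+1}=u_r-b\lambda\xi_r,\qquad \xi_{r+1}=\xi_r+u_{r+1}/b .$$

On one copy, the function with value $\xi_r$ at level $r$ satisfies $L_1\xi=\lambda\xi$ at every level except the last.

A step with $c_r=1$ multiplies $(\xi_r,u_r)$ by $I+A/b+O(1/(bD))$, where

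$$A=\begin{bmatrix}0&1\\-\pi^2/4&0\end{bmatrix},\qquad e^A=\begin{bmatrix}0&2/\pi\\-\pi/2&0\end{bmatrix}.$$

Thus $r\le b$ such steps give $e^{Ar/b}+O(1/D)$. In particular, $\xi_r=\cos(\pi r/(2b))+O(1/D)$ for $r\le b/2$. Its real part is at least $1/2$ when $D$ is large.

A step with $c_r=2$ multiplies by $\operatorname{diag}(1,\frac12)+O(1/D)$. Each block of $b$ steps is therefore described by the same matrix

$$\Lambda=\operatorname{diag}(1,\tfrac12)e^A+O(1/D),\qquad \Lambda^2=-\tfrac12I+O(1/D).$$

It follows that $\|\Lambda^l\|=O(2^{-l/2})$ for $l\le D$. Hence $|\xi_r|+|u_r|=O(2^{-D/2})$ on the last $b$ levels.

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,\frac13]$ and $0$ on $[\frac23,\infty)$. Put $\chi_r=\chi(r/b-D+1)$. Let $Z$ be the odd vector with value $\chi_r\xi_r$ at level $r$ of the first copy. For large $b$, the residual $(L_1-\lambda I)Z$ is supported on those of the last $b$ levels that have $c_r=1$. There it equals, up to sign,

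$$(\chi_{r+1}-2\chi_r+\chi_{r-1})\xi_{r+1}+(\chi_r-\chi_{r-1})(u_r+u_{r+1})/b .$$

Both terms are $O(b^{-2}2^{-D/2})$. $\square$

For $L=wL_1$ and an integral gain $k$, we will evaluate Laplace transforms at

$$s_*=\alpha+\mathrm j\Omega,\qquad \Omega=\frac{\pi\sqrt{kw}}{2b},\qquad \alpha=\frac\Omega D. \tag{12}$$

At this point, $-b^2s_*^2/(kw)=\pi^2/4+O(1/D)$.

*Proof of Theorem 2(ii).* Take $b=\kappa D^3$. Below, $c$ and $C$ denote positive constants that depend only on the gains and on $w$.

Let $J_i=[0,1]$, $\theta^0=0$, and $P_L=P^0$. Set $(P_i^\star,P_i^0,\mu^0_{u,i})=(\frac34,1,\frac m4)$ for $i\ne0$, and $(\frac14,\frac34,0)$ for $i=0$. With $\mu_\ell^0=0$, this is a KKT point.

For a sufficiently small odd step with $\|\Delta\|_\infty=\delta$, the undamped solution is

$$\tilde x(t):=\tilde P(t)-P^0=\cos\big(t\sqrt{kL}\big)\Delta,\qquad \dot{\tilde\mu}_u=k\tilde x .$$

Indeed, $\tilde x$ is odd, so it vanishes at node $0$. Both $\tilde x$ and its time integral are bounded, because $\Delta\perp\mathbf 1$. For small $\delta$, no limiter therefore changes its mode. Since $\|\tilde x\|\le\|\Delta\|$, Lemma 3 gives

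$$\|\mu_u(t)-\tilde\mu_u(t)\|\le C\delta\sqrt{nt}. \tag{13}$$

We now choose the step. Apply Lemma 4 with $\lambda=-s_*^2/(kw)$, and let $F=(L_1-\lambda I)Z$. The Laplace transform of $\tilde x$ is $\tilde X(s)=s(s^2I+kL)^{-1}\Delta$. If $\Delta$ is replaced by $F$, its value at $s_*$ is $s_*Z/(kw)$. The sum of this vector over $\mathcal B$ has modulus at least $\Omega b/(4kw)\ge c$. By linearity, one of $\operatorname{Re}F$ and $\operatorname{Im}F$ gives at least half of this modulus. Let $\Delta$ be that vector, rescaled so that $\|\Delta\|_\infty=\delta$. Then

$$|\mathbf 1_{\mathcal B}^{\mathsf T}\tilde X(s_*)|\ge c\,\delta\,b^22^{D/2}.$$

Let $\vartheta$ be the argument of $\mathbf 1_{\mathcal B}^{\mathsf T}\tilde X(s_*)$, and define the nonnegative vector

$$\rho(t)=e^{-\alpha t}\Big(\big(1+\cos(\Omega t+\vartheta)\big)\mathbf 1_{\mathcal B}+\big(1-\cos(\Omega t+\vartheta)\big)\mathbf 1_{\mathcal B'}\Big).$$

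Because $\tilde x$ is odd,

$$\int_0^\infty\rho^{\mathsf T}\dot{\tilde\mu}_u\,dt=2k\,|\mathbf 1_{\mathcal B}^{\mathsf T}\tilde X(s_*)|\ge c\,\delta\,b^22^{D/2}. \tag{14}$$

Next, $\|\dot\rho(t)\|\le Cb^{-1/2}e^{-\alpha t}$. Integration by parts, together with (11) and (13), gives

$$\Big|\int_0^\infty\rho^{\mathsf T}(\dot\mu_u-\dot{\tilde\mu}_u)\,dt\Big|\le C\delta\sqrt{n/b}\,\alpha^{-3/2}\le C\kappa^{-1/2}\delta\,b^22^{D/2}. \tag{15}$$

Finally, (10) and $\rho\ge0$ imply

$$\int_0^\infty\rho^{\mathsf T}\dot\mu_u\,dt\le2kR\delta|\mathcal B|/\alpha\le CR\,\delta\,b^2D. \tag{16}$$

Fix $\kappa$ so large that the bound in (15) is at most half the bound in (14). Then (16) gives $R\ge c\,2^{D/2}/D$. By (11), this is at least a constant times $\sqrt n/(\ln n)^{5/2}$. $\square$

### E. Proof of the square-root barrier

For (5), let $x(t)$ be the derivative of $P(t)$ with respect to $\delta$, at $\delta=0$, for the load step $\delta\Delta$. This is the response of the linearized system. If $x_i(t)>R_0\|\Delta\|_\infty$ for some $t$ and some $i\ne0$, then $R>R_0$ for all small $\delta>0$. It therefore suffices to bound $x$ from below.

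**Lemma 5 (Exact limiters act as inertia).** Let Assumption 2 hold, and let $G=\operatorname{diag}(G_i)$.

(i) If $\operatorname{Re}s>0$ and $s$ is not an eigenvalue of any $\partial f_i/\partial z_i$ at the operating point, then $sI+LG(s)$ is invertible. The Laplace transform of $x$ is $X(s)=(sI+LG(s))^{-1}\Delta$.

(ii) For each $i\ne0$, there is $k_i>0$ such that $G_i(s)=k_i/s+O(1)$ as $s\to0$.

*Proof.* Local exponential stability implies that the closed-loop Jacobian in the variables $(L\theta,z)$ is Hurwitz. Thus $x$ is bounded, and transforming the linearized equations gives $sX-\Delta=-LGX$. A nonzero vector in the kernel of $sI+LG(s)$ would lie in the range of $L$ and extend to an eigenvector of the Jacobian with eigenvalue $s$. This proves (i).

By the implicit function theorem, the equilibrium depends differentiably on small load steps, and it attracts the step response. Item 3 of Assumption 2 therefore gives $x_i(t)\to0$ for $i\neq0$. On the graph with nodes $\{0,i\}$, edge weight $w$, and a unit step at node $i$,

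$$sX_i(s)=\frac{s+wG_0(s)}{s+wG_0(s)+wG_i(s)} .$$

This tends to zero as $s\downarrow0$, while $G_0(0)$ is finite and nonzero. Hence $G_i(s)=k_is^{-l}(1+O(s))$ for some integer $l\ge1$ and real $k_i\ne0$.

Substitute $s=w^{1/(l+1)}\zeta$ into $s+wG_0(s)+wG_i(s)=0$ and multiply by $s^l/w$. As $w\to0$, the left side converges locally uniformly to $\zeta^{l+1}+k_i$. This polynomial has a root with positive real part unless $l=1$ and $k_i>0$. By Rouché's theorem, such a root would make $sI+LG(s)$ singular at arbitrarily small $s$ with $\operatorname{Re}s>0$, contradicting (i). $\square$

The last step is the familiar instability of weakly coupled higher-order integrators (cf. [8]).

*Proof of Theorem 3(i).* Let $N=n-1$ and $K=\operatorname{diag}(k_1,\dots,k_N)$, numbered so that $k_1$ is smallest. We first construct an undamped network on nodes $1,\dots,N$ that focuses a balanced step on node $1$.

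Let $\Delta_i=(-1)^i$ for $i\ge2$ and $\Delta_1=-\sum_{i\ge2}\Delta_i$. Then $\|\Delta\|_\infty=1$. Put $\Sigma=\sum_{i\ge2}k_i$ and $H=\sum_{i\ge2}k_i^{-1}$. Define a balanced vector $p$ by

$$p_1=\beta,\qquad p_i=-\beta/(k_iH)\ \text{ for } i\ge2,$$

where $\beta>0$ is fixed by $p^{\mathsf T}Kp=\Delta^{\mathsf T}K\Delta$. We have $k_1\le\Sigma/(N-1)$, and the Cauchy-Schwarz inequality gives $H^{-1}\le\Sigma/(N-1)^2$. Consequently,

$$\beta^2=\frac{\Delta^{\mathsf T}K\Delta}{k_1+H^{-1}}\ge\frac{\Sigma}{k_1+H^{-1}}\ge\frac{(N-1)^2}{N}>n-3. \tag{17}$$

In particular, $\beta>1$ and $p\ne\Delta$.

Let $u$ and $q$ be the unit vectors along $K^{-1/2}\mathbf 1$ and $K^{1/2}(\Delta-p)$. They are orthogonal. For a positive integer $l$, define

$$Q=2\pi l(I-uu^{\mathsf T})+\pi qq^{\mathsf T},\qquad \bar L=K^{-1/2}Q^2K^{-1/2}.$$

Then $\bar L\mathbf 1=0$ and

$$Q^2=4\pi^2l^2(I-uu^{\mathsf T})+(4l+1)\pi^2qq^{\mathsf T}.$$

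All entries of $u$ are positive, so all off-diagonal entries of $\bar L$ are negative when $l$ is large. Fix such an $l$. Then $\bar L$ is the Laplacian of a weighted complete graph.

The function $\bar x(t)=K^{-1/2}\cos(tQ)K^{1/2}\Delta$ has Laplace transform $(sI+\bar LK/s)^{-1}\Delta$. The reflection $\cos Q=I-2qq^{\mathsf T}$ exchanges $K^{1/2}\Delta$ and $K^{1/2}p$, since these vectors have equal norm. Thus $\bar x_1(1)=\beta$.

Now scale $\bar L$ by $\varepsilon^2$, join node $0$ to node $1$ with weight $\varepsilon^3$, and put $\Delta_0=0$. Let $L_\varepsilon$ be the resulting Laplacian and $x^\varepsilon$ the linearized response of (5). For fixed $s>0$ and small $\varepsilon$, Lemma 5 shows that $x^\varepsilon(t/\varepsilon)$ has Laplace transform

$$\big(sI+(\varepsilon^{-2}L_\varepsilon)\,\varepsilon G(\varepsilon s)\big)^{-1}\Delta .$$

As $\varepsilon\to0$, we have $\varepsilon^{-2}L_\varepsilon\to\operatorname{diag}(0,\bar L)$ and $\varepsilon G(\varepsilon s)\to\operatorname{diag}(0,K/s)$. Hence the transform of $x_1^\varepsilon(t/\varepsilon)$ converges to that of $\bar x_1$ for every $s>0$.

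Suppose that $x_1^\varepsilon(t)\le\sqrt{n-3}$ for all $t$ and $\varepsilon$. A finite pointwise limit on $s>0$ of Laplace transforms of nonnegative measures is again such a transform [16, Sec. XIII.1]. By uniqueness of Laplace transforms, the continuous function $\sqrt{n-3}-\bar x_1$ would be nonnegative. This contradicts (17). $\square$

*Proof of Theorem 3(ii).* Use the tree of Sec. III-D with $b=D$, and choose $s_*$ as in (12) with $k=k_1$. By Lemma 5, the number $\lambda=-s_*/(wG_1(s_*))$ satisfies $b^2\lambda=\pi^2/4+O(1/D)$. Take $Z$ from Lemma 4. Since $Z$ vanishes at node $0$,

$$F:=\big(s_*I+LG(s_*)\big)Z=wG_1(s_*)(L_1-\lambda I)Z .$$

Therefore $\|F\|_\infty\le Cb^{-1}2^{-D/2}$.

By Lemma 5(i), one of the odd steps $\Delta=\operatorname{Re}F$ and $\Delta=\operatorname{Im}F$ gives $|X_i(s_*)|\ge1/4$ at the root $i$ of the first copy. Hence $\sup_t|x_i(t)|\ge\alpha/4$. The response is odd, so at one of the two roots the supremum of $x$ itself is at least $\alpha/4$. Dividing by $\|\Delta\|_\infty$ gives a ratio of at least $c\,2^{D/2}/D$. By (11), this is at least a constant times $\sqrt n/(\ln n)^{3/2}$. $\square$

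## IV. Application to limiter design

### A. A limiter with a nonlinear integrator

The exponent $1/2$ arises because the storage in Lemma 1 is quadratic in the overload. This suggests changing the integrator. Let $\psi:\mathbb R\to\mathbb R$ be odd, strictly increasing, and locally Lipschitz, and let $\Psi(x)=\int_0^x\psi$. Consider the local controller

$$\begin{aligned}
\dot\theta_i&=m_i(P_i^\star-P_i)-m_i\big(z_i-\Pi_{J_i}(z_i)\big),\\
m_i\dot z_i&=\psi\big(m_i(P_i-\Pi_{J_i}(z_i))\big).
\end{aligned}\tag{18}$$

It acts as conventional droop control while $z_i\in J_i$. We regard the closed loop as a system in $(P,z)$, with $\mathbf 1^{\mathsf T}P$ equal to the total load.

**Theorem 4 (Stability and overload of the nonlinear limiter).** On every connected graph, the set of equilibria of (18) is globally asymptotically stable. At every equilibrium, $P$ is the optimal injection of (2). After any load step,

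$$\sum_i\frac{\Psi(m_iv_i(t))}{m_i}\le\sum_i\frac{\Psi(m_i\Delta_i)}{m_i}\qquad\text{for all } t\ge0. \tag{19}$$

*Proof.* Let $q_i=\Pi_{J_i}(z_i)$, $e_i=m_i(P_i-q_i)$, and $\nu_i=m_i(z_i-P_i^\star)$. Then $\dot\nu=\psi(e)$ and $\dot P=-L(e+\nu)$. The function

$$U=\sum\nolimits_i\Psi(e_i)/m_i+\tfrac12\nu^{\mathsf T}L\nu$$

satisfies

$$\dot U=-\psi(e)^{\mathsf T}Le-\sum\nolimits_im_i\dot z_i\dot q_i\le0, \tag{20}$$

because $\psi$ and the projections are monotone. Immediately after a load step, $e_i=m_i\Delta_i$ and $L\nu=0$. Since $|e_i|\ge m_iv_i$, inequality (19) follows.

The equilibria are exactly the zeros of $U$. There, $P_i=\Pi_{J_i}(P_i^\star+\bar\nu/m_i)$ for a common value $\bar\nu$. Together with the power balance, this is the optimality condition of (2). An equilibrium exists by Assumption 1 and the intermediate value theorem.

Next, we show that solutions are bounded. By (20), the signals $e$, $P$, $L\nu$, and $\dot z$ are bounded. Hence solutions exist for all $t\ge0$, and $e$ is Lipschitz in time. Barbalat's lemma gives $\psi(e)^{\mathsf T}Le\to0$, and therefore $e_i-e_j\to0$ for all $i,j$.

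Because $L\nu$ is bounded, a sufficiently large value of $\mathbf 1^{\mathsf T}\nu$ forces $q=P_u$. In that case $\sum_ie_i/m_i=\mathbf 1^{\mathsf T}(P-P_u)$, which is a fixed negative number. For large $t$, every $e_i$ is then negative and $\mathbf 1^{\mathsf T}\nu$ decreases. The symmetric argument gives a lower bound. Thus $\nu$ is bounded.

The limit set of a solution is compact and invariant, and $U$ is constant on it. Along solutions in this set, both terms in (20) vanish. The first gives $e=\bar e\mathbf 1$. The second gives $\dot q=0$, because $|\dot q_i|\le|\dot z_i|$. The power balance then makes $\bar e$ constant, and boundedness of $\nu$ forces $\bar e=0$. Thus $P=q$ is constant and $L\nu=0$, which proves attractivity.

Finally, sufficiently small sublevel sets of $U$ are compact, since a small $e$ excludes both $q=P_u$ and $q=P_\ell$. Lyapunov stability follows from (20). $\square$

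For identical droop gains and $\psi(x)=|x|^{p-2}x$ with $p\ge2$, inequality (19) becomes

$$\|v(t)\|_p\le\|\Delta\|_p,\qquad R\le n^{1/p}. \tag{21}$$

**Corollary 1 (Best achievable overload ratio).** Let $n\ge4$ and let the droop gains be identical. Consider a KKT point with $P_0^0$ in the interior of $J_0$ and $\mu^0_{u,i}>0$ for $i\ne0$. Then

$$\sqrt{n-3}\le\inf_{\text{controllers}}\ \sup_{\text{graphs, steps}}R\le\sqrt n,$$

where the infimum is over controllers that satisfy Assumption 2 at $P^0$.

*Proof.* The lower bound is Theorem 3(i). For the upper bound, use (18) with $\psi(x)=x$. On any graph containing node $0$, the equilibrium is unique, because $z_0=P_0^0$ and $L\nu=0$ determine $z$. The dynamics are affine near it, so Theorem 4 implies local exponential stability. Moreover, $G_0=m$, and positive multipliers remain positive after small steps. Thus Assumption 2 holds, and (21) gives $R\le\sqrt n$. $\square$

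### B. Discussion

Theorem 4 shows that two restrictions in Theorem 3 are necessary.

First, exponential stability cannot be weakened to asymptotic stability. For $p>2$, the controller behind (21) meets every other requirement of Assumption 2 at the operating point of Corollary 1. Its ratio is at most $n^{1/p}$, which is at most $2$ once $p\ge\log_2n$. Thus the global asymptotic stability obtained in [1] is compatible with a bounded overload ratio if the integrator is chosen according to $n$. For smooth controllers, the exponential stability conjectured in [1] and obtained in [2] is not.

Second, the barrier for general controllers concerns small steps. With identical droop gains, take $\psi(x)=\sinh(x/(mP_s))$ for a power scale $P_s>0$. Then (19) gives

$$\sinh\frac{v_i}{2P_s}\le\sqrt n\,\sinh\frac{\|\Delta\|_\infty}{2P_s},$$

and hence $v_i\le\|\Delta\|_\infty+P_s\ln n$. The price is an integral gain that grows exponentially with the overload.

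For (3), the three sets of gains in the case study of [1] all satisfy $\sqrt{1+k_P/m}<1.06$. If every converter uses one fixed set of these gains, then (6) and Theorem 2(i) differ by less than six percent for large $n$. In that setting, (6) also shows that a small step at a single node causes an overload of at most $1.06$ times its size. Large ratios require load changes at many nodes.

All lower bounds are worst-case statements for networks with almost every converter at its limit. The sharp constants use weak lines. The constructions with a fixed line weight require large networks, and their constants have not been optimized.

## V. Conclusions and outlook

In this paper, we studied the overload that follows a load step in the dc power flow model. For power-limiting droop control with identical gains, the worst-case ratio of overload to step size is of order $\sqrt n$. This order persists, up to logarithmic factors, on trees with degree at most three and identical lines. No smooth, exact, and exponentially stable local limiter in the sense of Assumption 2 has a worst-case ratio below $\sqrt{n-3}$. A nonlinear integrator avoids this barrier while preserving global asymptotic stability.

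We have not determined whether the factors $\sqrt{1+k_P/m}$ and $\sqrt2$ in the upper bounds are necessary, nor the best power of the logarithm on trees. The optimal trade-off between overload and polynomial convergence rates also remains open.
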